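\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{On the Stability of Sparse Convolutions in the Presence of Torsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a reverse Young inequality for the convolution of an $s$-sparse sequence $x$ with an $f$-sparse sequence $y$ on an arbitrary Abelian group, for fixed $f$. The lower bound is polynomial in $1/s$ as soon as all nonzero differences of the support of $y$ have order at least $Cs^{1+\delta}$. Differences of order $s$ already allow full cancellation. For large primes $p$ this covers circular convolutions of length $p$ with $s\le p^{1-\delta}$. If the orders are at least $Cs^{2/\delta}$, where $0<\delta\le1$, we obtain the bound $C^{-1}s^{-(1+\delta)(f-1)}$, and no exponent below $f-1$ is possible. The constants depend on $f$ and $\delta$ and are not explicit. The proofs combine a compression to finite groups with Habegger's counting theorem and with decoupling.
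\end{abstract}

\section{Introduction}

Whether a sparse sequence can be recovered stably from its convolution with a second one depends on the additive structure of the two supports. Walk, Jung and Pfander \cite{WJP} proved that on a \emph{torsion-free} Abelian group all $s$-sparse $x$ and $f$-sparse $y$ satisfy
\begin{equation}\label{eq:ry}
\|x*y\|_2\ge\alpha\,\|x\|_2\|y\|_1
\end{equation}
with $\alpha=\alpha(s,f)>0$. For fixed $f$ their bound is $\exp(-O(s\log s))$. Nazarov's form of Tur\'an's lemma \cite{Naz} yields the true order $s^{-(f-1)}$. Here we determine, up to a factor $s^{\delta}$, how much torsion can be admitted when $f$ is fixed.

Some restriction is needed. If $g$ has order at most $s$, then $y=\delta_0-\delta_g$ annihilates the indicator function of the subgroup generated by $g$. Let $N(y)$ be the least order of a nonzero difference of two elements of $\supp y$. Our main results say that on every Abelian group \eqref{eq:ry} holds with
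\begin{align*}
\alpha&=s^{-A} &&\text{if } N(y)\ge Cs^{1+\delta},\\
\alpha&=C^{-1}s^{-(1+\delta)(f-1)} &&\text{if } N(y)\ge Cs^{2/\delta}.
\end{align*}
Here $s\ge2$ and $0<\delta\le1$, and $A$ and $C$ depend only on $f$ and $\delta$. We have no explicit bounds for $A$ and $C$, so the results concern fixed $f$ and growing $s$.

The basic example is the cyclic group $\Z_p$ of prime order. Tao's uncertainty principle \cite{Tao}, which rests on Chebotarev's theorem on Fourier minors, excludes $x*y=0$ for nonzero $x,y$ whenever $s+f\le p+1$. It gives no lower bound, and taking algebraic norms of the minors gives bounds that are exponentially small in $p$. Rectification \cite{BLR} transfers the torsion-free result to $\Z_p$ when $s+f$ is at most a small multiple of $\log p$. Torsion-free models need not exist once $s$ is of order $p^{1/(f-1)}$, see Section~\ref{sec:ex}. Our first result reaches $s=p^{1-\delta}$ for every fixed $f$ and every large prime.

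The closest earlier work is Habegger's \cite{Hab}. His Theorem~7 bounds nonzero sums of a fixed number of $p$-th roots of unity from below by a power of $p$, for all primes outside a sparse set. This applies in particular to Fourier minors of fixed size. Cheng \cite{Che} has recently studied polylogarithmic exceptional sets for small sums of fixed length. We use Habegger's counting theorem to obtain an estimate that holds for every order and is uniform in the complex coefficients of $y$. The second result is proved by a different method, based on the decoupling theorem of Bourgain and Demeter \cite{BD}.

Theorem~\ref{thm:comp} reduces the problem to a finite group of polynomial size. Theorem~\ref{thm:small} shows that $\hat y$ is rarely very small on such a group, and Theorem~\ref{thm:main} is the resulting reverse Young inequality. Theorem~\ref{thm:exp} gives the explicit exponent. We close with examples that limit further improvement. Two lemmas are proved in the appendix.

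\section{Notation}

Let $G$ be a discrete Abelian group, and let $\Sigma_k(G)$ be the set of functions $G\to\C$ with at most $k$ nonzero entries. We put $(x*y)(g)=\sum_hx(h)y(g-h)$ and $e(t)=e^{2\pi it}$. If $y$ has at most one nonzero entry, then $N(y)=\infty$ and our statements are trivial. In the proofs we may therefore assume that $y$ has exactly $f=d+1\ge2$ nonzero entries $y_j=y(b_j)$, $0\le j\le d$. After scaling and translating,
\[
\|y\|_1=1,\qquad b_0=0,\qquad |y_0|\ge1/f .
\]

For finite $G$ let $\mu$ be the uniform probability measure on the dual group, and let $\hat x(\chi)=\sum_gx(g)\chi(g)$. If $g$ has order $m$, then $\chi(g)$ is uniformly distributed on the $m$-th roots of unity. Hence
\begin{equation}\label{eq:unif}
\mu\{\chi:\chi(b_i-b_j)=\zeta\}\le1/N(y)\qquad(i\ne j,\ \zeta\in\C).
\end{equation}
Let $x\in\Sigma_s(G)$ with $\|x\|_2=1$. Parseval's identity and the bound $|\hat x|^2\le s$ give, as in \cite{DS},
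\begin{equation}\label{eq:ds}
\|x*y\|_2^2\ge\epsilon^2\Big(1-\int_{\{|\hat y|\le\epsilon\}}|\hat x|^2\,d\mu\Big),
\qquad \int_E|\hat x|^2\,d\mu\le s\,\mu(E)
\end{equation}
for every $\epsilon>0$ and every set $E$ of characters.

The closed Euclidean ball of radius $r$ about $0$ is $B_r$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $f$ and $\delta$.

\section{Compressed Representation over a Finite Group}

The compression in \cite{WJP} treats both supports alike and has size exponential in $s$. We use only the support of $y$ as a set of generators. The construction is a variant of the universal ambient group of \cite[Chapter 5]{TV}.

\begin{theorem}\label{thm:comp}
Let $G$ be an Abelian group, let $0\ne x\in\Sigma_s(G)$, and let $y$ have $d+1\ge2$ nonzero entries. Let $N$ be an integer with $2\le N\le N(y)$. Then there are a finite Abelian group $G'$, a sequence $0\ne x'\in\Sigma_s(G')$, and a sequence $y'$ on $G'$ with the same nonzero entries as $y$, such that
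\[
N(y')\ge N,\qquad \frac{\|x'*y'\|_2}{\|x'\|_2}\le\frac{\|x*y\|_2}{\|x\|_2}.
\]
The group $G'$ is generated by the differences of $\supp y'$, and $TG'=0$ for an integer $2\le T\le2N\,d!\,s^d$.
\end{theorem}

\begin{proof}
Join $a,a'\in\supp x$ if $a-a'=b_i-b_j$ for some $i,j$. The restrictions of $x$ to different components have convolutions with $y$ whose supports are disjoint. Passing to one of these restrictions, we may assume that the graph is connected and, after a shift, that it contains $0$.

Let $e_0=0$, let $e_1,\dots,e_d$ be the standard basis of $\Z^d$, and define $\pi:\Z^d\to G$ by $\pi(e_j)=b_j$. Lift each $a\in\supp x$ to $\tilde a\in\Z^d$ along a spanning tree, using steps $e_i-e_j$. Then all vectors $\tilde a+e_i-\tilde a'-e_j$ lie in $Q=\Z^d\cap[-s,s]^d$.

Let $L$ be generated by $Q\cap\ker\pi$, and put $\bar L=\Q L\cap\Z^d$ and $M=d!\,s^d$. Choose a basis $v_1,\dots,v_r$ of $\Q L$ inside $Q\cap L$. The index $[\bar L:L]$ divides every $r\times r$ minor of these vectors, so it is at most $M$. Take a multiple $T\in[NM,2NM]$ of this index and put
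\[
G'=\Z^d/(L+T\Z^d).
\]

Suppose that $v\in Q$ and that $mv$ vanishes in $G'$, where $m\ge1$. Write $mv=l+Tu$ with $l\in L$. If $v\in\bar L$, then $u\in\bar L$, so $Tu\in L$ and $m\pi(v)=0$. If $v\notin\bar L$, take a nonzero maximal minor of $v_1,\dots,v_r,v$ and regard it as a function of the last vector. This is an integer linear form $\varphi$ that vanishes on $L$ and has $0<|\varphi(v)|\le M$. Since $T$ divides $m\varphi(v)$, we get $m\ge N$.

Thus the order of $v\in Q$ in $G'$ is at least the smaller of $N$ and the order of $\pi(v)$. In particular, $v$ vanishes in $G'$ if and only if $\pi(v)=0$. Place the entries of $x$ at the images of the $\tilde a$, and those of $y$ at the images of the $e_j$. Two sums $a+b_j$ coincide in $G'$ exactly when they coincide in $G$. So the norms are unchanged, and $N(y')\ge N$.
\end{proof}

\section{A Reverse Young Inequality with Torsion}

By \eqref{eq:ds} it suffices to show that $\hat y$ is small on a set of measure at most $1/(2s)$. The next theorem does this with almost the best dependence on $N(y)$, since the transform of $\delta_0-\delta_g$ vanishes on a set of measure $1/N(y)$.

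\begin{theorem}\label{thm:small}
For every $f$ and $\varepsilon>0$ there are $c,\lambda>0$ with the following property. If $G$ is a finite Abelian group, $TG=0$ for an integer $T\ge2$, and $0\ne y\in\Sigma_f(G)$, then
\[
\mu\{\chi:|\hat y(\chi)|\le T^{-\lambda}\|y\|_1\}\le\frac{c\,T^{\varepsilon}}{N(y)} .
\]
\end{theorem}

\begin{remark}
For $G=\Z_p$ this is a quantitative Chebotarev theorem for tall matrices. Every submatrix of $(e(jk/p))_{j,k\in\Z_p}$ with $f$ columns and more than $cp^\varepsilon$ rows has smallest singular value at least $p^{-\lambda}$.
\end{remark}

The proof removes the coefficients of $y$ by a determinant, as Schlickewei \cite{Sch} did for exact equations in roots of unity. It then applies the following consequence of Habegger's theorem, which is derived in Appendix~\ref{app:roots} along the lines of \cite{Hab}.

\begin{lemma}\label{lem:roots}
For $n\ge1$ and $\varepsilon>0$ there are $c,\lambda>0$ and sets $X_T\subset\C$, $T\ge2$, with $|X_T|\le cT^\varepsilon$ and the following property. If $\zeta_1,\dots,\zeta_n$ are $T$-th roots of unity and $|\zeta_1+\dots+\zeta_n|\le T^{-\lambda}$, then $\zeta_j/\zeta_1\in X_T$ for some $j\ne1$.
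\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $E=\{|\hat y|\le T^{-\lambda}\}$ and $\chi_0,\dots,\chi_d\in E$. Cramer's rule and $|y_0|\ge1/f$ give
\[
\big|\det(\chi_k(b_j))_{k,j}\big|\le f\cdot f!\,T^{-\lambda}.
\]
The determinant is a sum of $f!$ roots of unity of order dividing $2T$. If $\lambda$ is large, Lemma~\ref{lem:roots} applies, with $\zeta_1$ the term of the identity permutation. So some permutation $\tau\ne\mathrm{id}$ satisfies
\[
\operatorname{sgn}(\tau)\prod_k\chi_k(b_{\tau(k)}-b_k)\in X_{2T}.
\]
Fix $\tau$, an index $k$ with $\tau(k)\ne k$, and all characters other than $\chi_k$. By \eqref{eq:unif}, the $\chi_k$ satisfying this condition have measure at most $|X_{2T}|/N(y)$. Therefore
\[
\mu(E)^f\le f!\,\mu(E)^{f-1}\,|X_{2T}|/N(y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $f$ and $\delta>0$ there are $A,C>0$ with the following property. Let $G$ be any Abelian group, $s\ge2$, $x\in\Sigma_s(G)$ and $y\in\Sigma_f(G)$. If $N(y)\ge Cs^{1+\delta}$, then
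\[
\|x*y\|_2\ge s^{-A}\,\|x\|_2\|y\|_1 .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:comp} with $N=\lceil Cs^{1+\delta}\rceil$, where $C\ge1$. We may then assume that $G$ is finite and that $TG=0$ with $T\le2\,d!\,N^f$. Use Theorem~\ref{thm:small} with $f\varepsilon=\delta/(1+\delta)$. It gives
\[
\mu\{|\hat y|\le T^{-\lambda}\}\lesssim N^{-1/(1+\delta)},
\]
which is at most $1/(2s)$ if $C$ is large. By \eqref{eq:ds}, $\|x*y\|_2^2\ge\frac12T^{-2\lambda}\|x\|_2^2$. Finally, $T$ is at most a fixed power of $s$.
\end{proof}

\begin{corollary}\label{cor:p}
For every $f$ and $0<\delta<1$ there are $A$ and $p_0$ such that \eqref{eq:ry} holds on $\Z_p$ with $\alpha=s^{-A}$, for all primes $p\ge p_0$ and all $2\le s\le p^{1-\delta}$.
\end{corollary}

\begin{proof}
We have $N(y)\ge p$ and $s^{1+\delta}\le p^{1-\delta^2}$.
\end{proof}

\section{Estimation of the Exponent}

The counting theorem gives no control of $A$. We now show that the exponent comes within a factor $1+\delta$ of its torsion-free value once $N(y)$ exceeds a power of $s$ that does not depend on $f$.

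\begin{theorem}\label{thm:exp}
For every $f$ and $0<\delta\le1$ there is $C>0$ with the following property. Let $G$ be any Abelian group, $x\in\Sigma_s(G)$ and $y\in\Sigma_f(G)$. If $N(y)\ge Cs^{2/\delta}$, then
\[
\|x*y\|_2\ge C^{-1}s^{-(1+\delta)(f-1)}\,\|x\|_2\|y\|_1 .
\]
\end{theorem}

We will split the set where $\hat y$ is small into two parts. One part is a union of large flat pieces and has small measure. On the other part, curvature prevents the transform of a sparse sequence from concentrating.

By Theorem~\ref{thm:comp} we may assume that $G$ is finite and generated by $b_1,\dots,b_d$, with $TG=0$. The points $\theta\in\R^d$ for which some character satisfies $\chi(b_j)=e(\theta_j)$ for all $j$ form a lattice $\Lambda$, with $\Z^d\subset\Lambda\subset T^{-1}\Z^d$. We identify the dual group with $\Lambda_0=\Lambda\cap[0,1)^d$. With $\theta_0=0$, the transform $\hat y$ is the restriction to $\Lambda_0$ of
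\[
Y(\theta)=\sum_{j=0}^dy_je(\theta_j).
\]
We write $Y_J$ for the subsum over $j\in J$.

Put $q=2+4/d$ and $\gamma=1/2-1/q$. For a finite set $E\subset\R^k$ let $D(E)$ be the least constant such that
\[
\|h\|_q\le D(E)\,\|h\|_2\qquad\text{for all } h(z)=\sum_{\xi\in E}c_\xi e(\xi\cdot z),
\]
where the norms are defined by mean values over $\R^k$. The quantity $D$ is monotone, subadditive under unions, and invariant under injective affine maps. From $\|h\|_\infty\le|E|^{1/2}\|h\|_2$ we get $D(E)\le|E|^\gamma$. The following lemma is proved in Appendix~\ref{app:dec}.

\begin{lemma}\label{lem:dec}
Let $1\le k\le d$ and $\eta>0$. There are $\kappa\in(0,1]$ and a finite family $\mathcal K$ of convex bodies in $\R^k$, depending only on $f,k,\eta$, with the following property. Let $F(z)=\sum_{j=0}^dc_je(\ell_j\cdot z)$ with $\ell_j\in B_1$ and $\sup_{B_f}|F|=1$. Then every finite set $E\subset\{z\in B_f:|F(z)|\le\kappa\}$ satisfies
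\begin{equation}\label{eq:thin}
D(E)\le\eta\max_{K\in\mathcal K}\ \vol(K)^{-\gamma/2}\,D(E\cap K).
\end{equation}
\end{lemma}

In each dimension $k$ we use the lemma with $\eta=\frac12(\vol(B_1)/4)^{\gamma/2}$, and we let $\kappa$ be the smallest of the resulting constants.

A \emph{cell} is a nonempty intersection $S$ of $\Lambda_0$ with a convex set. Its dimension $k$ is that of its affine hull. By John's theorem we can fix affine coordinates on this hull in which $B_1\subset\conv S\subset B_k$. Let $\ell_j$ be the gradient of $\theta_j$ in these coordinates. Since $\theta_j$ varies by less than $1$ on $B_1$, we have $|\ell_j|\le1/2$. Given $\epsilon>0$, we call $S$ \emph{flat} if $|Y|\le\epsilon/\kappa$ on the ball $B_f$ of these coordinates. For $k=0$ this ball is the point $S$ itself.

\begin{lemma}\label{lem:cells}
Let $E\subset\{\theta\in\Lambda_0:|Y(\theta)|\le\epsilon\}$, and suppose that every flat cell meeting $E$ has at most $n$ points. Then $D(E)\lesssim(n|G|)^{\gamma/2}$.
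\end{lemma}

\begin{proof}
Assume $E\ne\emptyset$. Each point of $E$ is a flat cell, so $n\ge1$. Let $\Gamma_k$ be the maximum of
\[
D(E\cap S)\big/(n|S|)^{\gamma/2}
\]
over the finitely many cells of dimension at most $k$. Then $\Gamma_0\le1$. Let $S$ be a cell of dimension $k\ge1$ that meets $E$. In its coordinates, $S=L'\cap\conv S$ for a translate $L'$ of a lattice $L\subset\R^k$. With a large constant $R$, we distinguish three cases.

\emph{The cell is flat.} Then $D(E\cap S)\le|S|^\gamma\le(n|S|)^{\gamma/2}$, so the ratio is at most $1$.

\emph{The dual lattice of $L$ has a nonzero vector of length at most $R$.} Then $S$ lies on at most $2kR+1$ hyperplanes, so the ratio is at most $(2kR+1)\Gamma_{k-1}$.

\emph{Neither holds.} By the transference theorem \cite{Ban}, the covering radius of $L$ is $O(1/R)$. Hence, if $R$ is large in terms of the finite family $\mathcal K$,
\[
\tfrac12\vol(K)\le|L'\cap K|\det L\le2\vol(K)\qquad(K\in\mathcal K\cup\{B_1\}).
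\]
It follows that $|S\cap K|\le4|S|\vol(K)/\vol(B_1)$. Since $S$ is not flat, Lemma~\ref{lem:dec} applies to $F=Y/\sup_{B_f}|Y|$ and the set $E\cap S$. Each nonempty $S\cap K$ is a cell, so
\[
D(E\cap S)\le\eta\max_K\ \vol(K)^{-\gamma/2}\,\Gamma_k\,(n|S\cap K|)^{\gamma/2}\le\tfrac12\Gamma_k\,(n|S|)^{\gamma/2}.
\]

Altogether $\Gamma_k\le\max\{1,(2kR+1)\Gamma_{k-1},\Gamma_k/2\}$, whence $\Gamma_d\lesssim1$. Now take $S=\Lambda_0$.
\end{proof}

For the flat cells we use Nazarov's inequality \cite{Naz}. If $F$ is a periodic trigonometric polynomial with $m$ terms, and $\Omega$ occupies a fraction $\nu>0$ of a period, then the sum of the moduli of the coefficients of $F$ is at most $(14/\nu)^{m-1}\sup_\Omega|F|$.

\begin{lemma}\label{lem:naz}
Let $0\in J\subset\{0,\dots,d\}$ and $0<t,r\le1$. Suppose that a character $\chi_0$ satisfies $\chi_0(b_j)=e(\omega_j)$ for $j\in J$, with distinct $\omega_j\in[-r,r]$. Then $\mu\{|Y_J|\le t^d\}\lesssim t+r$.
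\end{lemma}

\begin{proof}
For $J=\{0\}$ this follows from $|y_0|\ge1/f$. Otherwise fix $\chi$ and put $F(u)=\sum_{j\in J}y_j\chi(b_j)e(\omega_ju)$. This function has period $T$, and $F(m)=Y_J(\chi\chi_0^m)$ for $m\in\Z$. By Nazarov's inequality, $\Omega=\{u\in\R:|F(u)|\le t^d\}$ has density $O(t)$.

The exponential sum $|F|^2-t^{2d}$ has $O(1)$ terms, with frequencies in $[-2r,2r]$. Unless it vanishes identically, it has $O(1)$ zeros in each interval of length $1/r$, see \cite{Tij}. So $\Omega$ has $O(1)$ components in each such interval, and $\Omega\cap\Z$ has density $O(t+r)$ in $\Z$. Averaging over $\chi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\|x\|_2=1$. We will choose small constants $\sigma$ and $\rho$, and then a large constant $C$. Put
\[
W=s^{-\delta},\qquad\epsilon=(\rho W/s)^d,\qquad n=\sigma|G|/s^2 .
\]
Split $\{\theta\in\Lambda_0:|Y|\le\epsilon\}$ into the set $E''$ of points that lie in a flat cell with more than $n$ points, and the remainder $E'$. By \eqref{eq:ds} it suffices to show that each part carries at most $1/4$ of $\int|\hat x|^2d\mu$.

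\emph{The set $E'$.} We use the standard passage from a bound on $D$ to an uncertainty principle, compare \cite{IM}. Put
\[
I=\int_{E'}|\hat x|^2d\mu,\qquad h(z)=|G|^{-1}\sum_{\theta\in E'}\overline{\hat x(\theta)}\,e(\theta\cdot z).
\]
Then $\|h\|_2^2=I/|G|$. The restriction of $h$ to $\Z^d$ factors through $G$, and $I=\sum_ax(a)h(a)$.

Let $\Phi$ be a Schwartz function whose Fourier transform equals $1$ on $[0,1]^d$. Then $h=h*\Phi$, so $|h|^q\lesssim|h|^q*|\Phi|$. Averaging over $\Z^d/T\Z^d$ gives $\|h\|_{\ell^q(G)}\lesssim|G|^{1/q}\|h\|_q$. By H\"older's inequality and the sparsity of $x$,
\[
I\le s^\gamma\|h\|_{\ell^q(G)}\lesssim(s/|G|)^\gamma D(E')\,I^{1/2}.
\]
Lemma~\ref{lem:cells} now gives $I\lesssim\sigma^\gamma$. Fix $\sigma$ so that $I\le1/4$.

\emph{A small subsum on $E''$.} Let $\theta\in E''$ lie in the flat cell $S$, with $|S|>n$. Since $|G|\ge Cs^2$, the cell has positive dimension when $C$ is large. In its coordinates choose a unit vector $v$ with $|(\ell_i-\ell_j)\cdot v|\gtrsim|\ell_i-\ell_j|$ for all $i,j$. This is possible because each pair excludes only a small part of the sphere. The numbers $z_j=e(\ell_j\cdot v/f)$ then satisfy $|z_i-z_j|\asymp|\ell_i-\ell_j|$. Join $i$ and $j$ if $|z_i-z_j|\le W$, and let $J$ be the component of $0$.

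Consider the function on the nodes $z_j$ that equals $1$ for $j\in J$ and $0$ otherwise. Its divided differences of order $m$ at distinct nodes are at most $(2/W)^m$ in modulus. Indeed, for $m\ge1$ they vanish unless the nodes include one from $J$ and one from outside $J$, and in that case we divide by the difference of these two in the recursion. Newton's formula gives an interpolating polynomial $\sum_{m=0}^dp_mz^m$ with $|p_m|\lesssim W^{-d}$. The points $\theta+mv/f$ lie in $B_f$, so
\begin{equation}\label{eq:sub}
|Y_J(\theta)|=\Big|\sum_{m=0}^dp_m\,Y(\theta+mv/f)\Big|\lesssim\epsilon W^{-d}=(\rho/s)^d .
\end{equation}

\emph{The measure of $E''$.} For this $J$ let
\[
\beta(r)=\mu\{\theta'\in\Lambda_0:\dist(\theta'_j,\Z)\le r\text{ for all }j\in J\}.
\]
Project $\Lambda$ to the coordinates in $J\setminus\{0\}$, and let $\lambda_i\le1$ be the successive minima of the image in the maximum norm. The image has $\asymp\prod_i\max(1,r/\lambda_i)$ points in the cube of radius $r$, and its determinant is $\asymp\prod_i\lambda_i$, see \cite[Section 3.5]{TV}. Hence
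\begin{equation}\label{eq:bohr}
\beta(r)\asymp\prod_i\max(r,\lambda_i)\qquad(0<r\le1).
\end{equation}
For $j\in J$ we have $|\ell_j|\lesssim W$, so $\theta_j$ varies by $O(W)$ on $S$. The characters in $S-\theta$, together with \eqref{eq:bohr}, show that $\beta(W)\gtrsim|S|/|G|\gtrsim s^{-2}$. Since $W^{1/\delta}=1/s$ and $\lambda_i\ge\lambda_i^{1/\delta}$, a second use of \eqref{eq:bohr} gives
\[
\beta(\rho/s)\gtrsim\rho^d\beta(W)^{1/\delta}\gtrsim\rho^ds^{-2/\delta}.
\]
If $C$ is large in terms of $\rho$, this exceeds $f^2/N(y)$. By \eqref{eq:unif}, one of the characters counted by $\beta(\rho/s)$ then takes distinct values at the $b_j$. Lemma~\ref{lem:naz} shows that the set where \eqref{eq:sub} holds for this $J$ has measure $O(\rho/s)$.

At most $2^d$ sets $J$ occur, so $\mu(E'')\lesssim\rho/s$. For small $\rho$ we get $\mu(E'')\le1/(4s)$, and \eqref{eq:ds} completes the proof.
\end{proof}

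\begin{remark}
For $J=\{0,\dots,d\}$, formula \eqref{eq:bohr} gives $\beta(r)\gtrsim r^d$. So Lemma~\ref{lem:naz} alone yields the exact exponent $f-1$ when $N(y)\ge Cs^{f-1}$. Decoupling is what makes the power of $s$ in the hypothesis independent of $f$.
\end{remark}

\section{Cancellations on Cyclic Groups}\label{sec:ex}

The example in the introduction shows that $Cs^{1+\delta}$ in Theorem~\ref{thm:main} cannot be replaced by $s$. We add three further examples.

\emph{The exponent is at least $f-1$.} Let $G=\Z$, or $G=\Z_p$ with $p\ge s+f$. Take $y=(\delta_0-\delta_1)^{*d}$ and $x(m)=P(m/s)$ for $0\le m<s$, where $P\ne0$ is a fixed smooth function with compact support in $(0,1)$. The entries of $x*y$ are differences of order $d$, so they are $O(s^{-d})$. Hence $\|x*y\|_2\lesssim s^{-(f-1)}\|x\|_2$ for large $s$. The factor $1+\delta$ in Theorem~\ref{thm:exp} therefore cannot be replaced by a number below $1$.

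\emph{Torsion-free models fail at $s\asymp p^{1/(f-1)}$.} Let $d\ge2$, let $p$ be a large prime, and put $m=\lceil p^{1/d}\rceil$ and $V=\{0,1,m,\dots,m^{d-1}\}$. Write $p$ as a sum of at most $dm$ elements of $V$. Let $U\subset\Z_p$ consist of the partial sums and of all $jm^i$ with $0\le j\le m$ and $0\le i<d$. Then $|U|\lesssim p^{1/d}$.

Suppose that maps $\phi_U,\phi_V$ into a torsion-free Abelian group preserve all relations $u+v=u'+v'$, and normalize them to vanish at $0$. Then $\phi_U(u+v)=\phi_U(u)+\phi_V(v)$ whenever $u,u+v\in U$. The elements $jm^i$ force $\phi_V(m^i)=m^i\phi_V(1)$, and the partial sums force $p\,\phi_V(1)=0$. Thus $\phi_V=0$. For $f\ge3$ and small $\delta$, Corollary~\ref{cor:p} therefore cannot be obtained from \cite{WJP} by a Freiman isomorphism.

\emph{The endpoint $s=p+1-f$.} Let $\zeta_1,\dots,\zeta_f$ be distinct $p$-th roots of unity with sum $\omega$, where $f<p$, and let $\Pi(z)=\prod_j(z-\zeta_j)$. Identify sequences on $\Z_p$ with polynomials modulo $z^p-1$, and put
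\[
x=(z^p-1)/\Pi,\qquad y=\Pi+\omega z^{f-1}.
\]
Then $x$ is $(p+1-f)$-sparse, $y$ is $f$-sparse with $\|y\|_1\ge1$, and $x*y=\omega z^{f-1}x$. So \eqref{eq:ry} forces $\alpha\le|\zeta_1+\dots+\zeta_f|$. A polynomial bound in the whole range of Tao's theorem would thus give a polynomial lower bound for these sums. This is a case of Myerson's problem \cite{Mye}, which to our knowledge is open for $f\ge5$. We do not know whether Corollary~\ref{cor:p} extends to $s$ proportional to $p$.

\appendix

\section{Small Sums of Roots of Unity}\label{app:roots}

We use \cite[Theorem 2]{Hab} in the following form. Let $Z$ be the zero set in $[0,1]^m$ of a real-analytic function on $\R^m$. Let $Z^{\rm alg}$ be the union of its connected semialgebraic subsets of positive dimension. For $\varepsilon>0$ there are $c,\vartheta>0$ such that, for all $\lambda\ge1/\vartheta$ and $T\ge1$, at most $cT^\varepsilon$ rational points $u$ of height at most $T$ satisfy
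\begin{equation}\label{eq:hab}
\dist(u,Z)<T^{-\lambda},\qquad\dist(u,Z^{\rm alg})\ge T^{-\vartheta\lambda}.
\end{equation}
Distances are taken in the maximum norm.

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
We use induction on $n$. For $n=1$ take $\lambda=1$, so that the hypothesis never holds. For $n\ge2$ let $Z$ be the zero set of $F(u)=1+e(u_2)+\dots+e(u_n)$ in $[0,1]^{n-1}$.

We claim that at each point of $Z^{\rm alg}$ some proper subsum of $F$ containing the term $1$ vanishes. This condition is closed. By curve selection, it suffices to check it on a nonconstant analytic semialgebraic arc in $Z$. On such an arc put $u_1=0$, and call $i,j$ equivalent if $u_i-u_j$ is constant. There are at least two classes. The $u_j$ are algebraic functions of the parameter, so by Ax's theorem \cite{Ax} the functions $e(u_j)$, one from each class, are linearly independent over $\C$. Hence the subsum over each class vanishes, which proves the claim.

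Choose $\lambda'$ and sets $X_T'$ that work for all smaller $n$. Normalize $\zeta_1=1$ and write $\zeta_j=e(u_j)$, where $u\in[0,1)^{n-1}$ is rational of height at most $T$. If a proper subsum containing $\zeta_1$ has modulus at most $T^{-\lambda'}$, then $\zeta_j\in X_T'$ for some $j\ne1$.

Otherwise the claim gives $\dist(u,Z^{\rm alg})\ge T^{-\lambda'}/(2\pi n)$. Choose $\lambda''\ge1/\vartheta$ so that this is at least $T^{-\vartheta\lambda''}$ for all $T\ge2$. The \L ojasiewicz inequality gives $\dist(u,Z)\le C_0|F(u)|^{a}$ on the cube, with constants $C_0,a>0$. So for large $\lambda$, the hypothesis $|F(u)|\le T^{-\lambda}$ implies $\dist(u,Z)<T^{-\lambda''}$. Thus $u$ is one of at most $cT^\varepsilon$ points satisfying \eqref{eq:hab} with exponent $\lambda''$. We obtain $X_T$ by adding their values $e(u_2)$ to $X_T'$.
\end{proof}

\section{Decoupling near Analytic Zero Sets}\label{app:dec}

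Let $Q$ be a nondegenerate real quadratic form on $\R^r$, $1\le r\le d$, and divide $[0,1]^r$ into cubes $\omega$ of side $1/M$. Let $\mathcal N_\omega\subset\R^{r+1}$ be the open $M^{-2}$-neighbourhood of the graph of $Q$ over $\omega$. By \cite[Theorem 1.2]{BD}, functions $F_\omega$ with Fourier support in $\mathcal N_\omega$ satisfy
\[
\Big\|\sum_\omega F_\omega\Big\|_{L^q}\le C_{Q,\varepsilon}\,M^{\iota\gamma+\varepsilon}\Big(\sum_\omega\|F_\omega\|_{L^q}^2\Big)^{1/2},
\]
since $2\le q\le2+4/r$. Here $\iota\le r/2$ is the smaller of the numbers of positive and negative eigenvalues of $Q$. For large $M$ the constant is at most $M^{(r+1)\gamma/2}$.

Let $P(\xi)=P_0\xi+p_0$ be an affine map $\R^k\to\R^{r+1}$, and let a finite set $E$ be partitioned into sets $E_\omega$ with $P(E_\omega)\subset\mathcal N_\omega$. For such $M$ we then have
\begin{equation}\label{eq:step}
D(E)\le M^{(r+1)\gamma/2}\max_\omega D(E_\omega).
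\end{equation}
To see this, let $h_\omega$ have frequencies in $E_\omega$. Apply the inequality to $F_\omega(w)=h_\omega(z+P_0^{\mathsf T}w)\,e(p_0\cdot w)\,\Psi(w)$, where $\Psi\ne0$ is a Schwartz function with sufficiently small Fourier support. Take the mean of the $q$-th power over $z$, and use Minkowski's inequality and the orthogonality of the $h_\omega$.

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Call $Z\subset\R^k$ \emph{thin} if for every $\eta>0$ there are an open set $U\supset Z$ and a finite family $\mathcal K$ of convex bodies such that \eqref{eq:thin} holds for all finite $E\subset U$. A bounded subset of a hyperplane is thin, as one box of small volume shows. A compact set covered by countably many thin sets is thin: use $2^{-i}\eta$ for the $i$-th set, pass to a finite subcover, and apply subadditivity.

\emph{Step 1: every analytic submanifold of dimension $m<k$ is covered by countably many thin sets.} We use induction on $m$, the case $m=0$ being clear. Note that the zero set of a nonzero real-analytic function $H$ on a ball is covered by the countably many analytic hypersurfaces $\{\partial^\nu H=0,\ \nabla\partial^\nu H\ne0\}$.

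Locally the manifold is a graph over a ball in $\R^m$. Let $t=\phi$ be one of the dependent coordinates, and let $r$ be the maximal rank of the Hessian of $\phi$. If $r=0$, the graph lies in a hyperplane. Otherwise, the points of rank below $r$ lie in the zero set of a nonzero minor and are covered by induction. It remains to show that a point of rank $r$ has a thin neighbourhood in the manifold.

A symmetric matrix of rank $r$ has an invertible principal $r\times r$ submatrix. So we can split the variables as $(u,v)\in\R^r\times\R^{m-r}$ with $\phi_{uu}$ invertible at the point. Use $w=\phi_u$ and $v$ as local coordinates, and put $\psi(w,v)=u\cdot w-\phi(u,v)$. Then
\[
\psi_w=u,\qquad\psi_{ww}=\phi_{uu}^{-1},\qquad\psi_{vv}=\phi_{vu}\phi_{uu}^{-1}\phi_{uv}-\phi_{vv}=0,
\]
where the last equality holds because the rank is $r$. Thus $\psi$ is affine in $v$.

Let $A_0$ be the value of $\psi_{ww}$ at the point, put $Q(a)=\frac12a\cdot A_0a$, and fix $M\ge2$ for which \eqref{eq:step} holds. Restrict $w$ to a small cube of side $\rho_0$, and $v$ to a small ball, so that $\|\psi_{ww}-A_0\|\le\sigma$. Here $\sigma$ is small in terms of $M$ and $A_0$. In the rest of this step, implied constants may depend on the manifold and the point.

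We iterate \eqref{eq:step} in the manner of Pramanik and Seeger \cite{PS}. For a subcube $w_0+[0,\rho]^r$ define
\[
P=\Big(\rho^{-1}A_0^{-1}\big(u-\psi_w(w_0,v)\big),\ \ \rho^{-2}\big(t-w_0\cdot u+\psi(w_0,v)\big)\Big).
\]
This is an affine map on $\R^k$, because $\psi$ is affine in $v$. If $w=w_0+\rho a$, then
\begin{align*}
u-\psi_w(w_0,v)&=\rho\int_0^1\psi_{ww}(w_0+\tau\rho a,v)\,a\,d\tau,\\
\phi-w_0\cdot u+\psi(w_0,v)&=\rho^2\int_0^1\tau\,a\cdot\psi_{ww}(w_0+\tau\rho a,v)\,a\,d\tau .
\end{align*}
Hence $P=(a,Q(a))+O(\sigma)$ wherever $|t-\phi|<\sigma\rho^2$, with a constant depending only on $A_0$ and $r$. For small $\sigma$, \eqref{eq:step} therefore passes from this subcube to its subcubes of side $\rho/M$.

Now let $\rho=\rho_0M^{-j}$. Let $U$ be the open set where $(w,v)$ lies in the interior of the chosen region, $|t-\phi|<\sigma\rho^2$, and the remaining coordinates lie in a fixed large open ball. Then $U$ contains our neighbourhood in the manifold. The part of $U$ over a subcube of side $\rho$ lies in a convex body $K$ defined by bounding $P$, $v$ and the remaining coordinates. Its volume is $O(\rho^{r+2})$. After $j$ applications of \eqref{eq:step}, every finite $E\subset U$ satisfies
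\[
D(E)\le M^{j(r+1)\gamma/2}\max_KD(E\cap K)\lesssim M^{-j\gamma/2}\max_K\ \vol(K)^{-\gamma/2}D(E\cap K).
\]
The constant does not depend on $j$, so the neighbourhood is thin.

\emph{Step 2: uniformity in $F$.} Let $\mathcal F$ be the family of functions in the lemma. For a unit vector $v$, the function $\tau\mapsto F(\tau v)$ solves a monic linear differential equation of order $f$ with bounded constant coefficients. The solutions of such equations with unit initial data form a compact family, and none of them vanishes identically on $[-1,1]$. So the derivatives at $0$ of order below $f$ are $O(1)$. The equation then gives $|\partial_v^mF(0)|\le C_1^{m+1}$ for all $m$. By polarization the same holds, with a larger constant, for all partial derivatives of order $m$. Thus $\mathcal F$ is locally bounded on $\C^k$. By Montel's theorem its closure is compact and consists of entire functions with supremum $1$ on $B_f$.

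Let $F_0$ belong to this closure. Its zero set in $B_f$ is compact and is contained in the zero set of the nonzero real-analytic function $|F_0|^2$. By Step~1 it is thin. Take $U$ and $\mathcal K$ for the given $\eta$, and choose $\kappa_0\in(0,1]$ with $|F_0|>2\kappa_0$ on $B_f\setminus U$. If $|F-F_0|<\kappa_0$ on $B_f$, then $\{z\in B_f:|F|\le\kappa_0\}\subset U$. Finitely many such neighbourhoods of functions $F_0$ cover $\mathcal F$. The smallest $\kappa_0$ and the union of the families $\mathcal K$ have the required property.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ax} J. Ax, On Schanuel's conjectures, \emph{Ann. of Math.} 93 (1971).
\bibitem{Ban} W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, \emph{Math. Ann.} 296 (1993).
\bibitem{BLR} Y. Bilu, V. Lev and I. Ruzsa, Rectification principles in additive number theory, \emph{Discrete Comput. Geom.} 19 (1998).
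\bibitem{BD} J. Bourgain and C. Demeter, Decouplings for curves and hypersurfaces with nonzero Gaussian curvature, \emph{J. Anal. Math.} 133 (2017), arXiv:1409.1634.
\bibitem{Che} Q. Cheng, Small sums of roots of unity: polylogarithmic exceptional sets and conditional separation, arXiv:2610.27231.
\bibitem{DS} D. Donoho and P. Stark, Uncertainty principles and signal recovery, \emph{SIAM J. Appl. Math.} 49 (1989).
\bibitem{Hab} P. Habegger, Diophantine approximations on definable sets, \emph{Selecta Math.} 24 (2018). Numbering as in arXiv:1608.04547.
\bibitem{IM} A. Iosevich and A. Mayeli, Uncertainty principles, restriction, Bourgain's $\Lambda_q$ theorem, and signal recovery, \emph{Appl. Comput. Harmon. Anal.} (2025).
\bibitem{Mye} G. Myerson, How small can a sum of roots of unity be?, \emph{Amer. Math. Monthly} 93 (1986).
\bibitem{Naz} F. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{St. Petersburg Math. J.} 5 (1994).
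\bibitem{PS} M. Pramanik and A. Seeger, $L^p$ regularity of averages over curves and bounds for associated maximal operators, \emph{Amer. J. Math.} 129 (2007).
\bibitem{Sch} H. P. Schlickewei, Equations in roots of unity, \emph{Acta Arith.} 76 (1996).
\bibitem{Tao} T. Tao, An uncertainty principle for cyclic groups of prime order, \emph{Math. Res. Lett.} 12 (2005).
\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.
\bibitem{Tij} R. Tijdeman, On the number of zeros of general exponential polynomials, \emph{Indag. Math.} 33 (1971).
\bibitem{WJP} P. Walk, P. Jung and G. E. Pfander, On the stability of sparse convolutions, arXiv:1409.6874.
\end{thebibliography}

\end{document}
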